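\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,cite,tikz}
\usetikzlibrary{automata}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\kl{\mathrm{KL}}
\def\gap{\mathrm{gap}}
\def\tO{\widetilde O}
\newcommand{\set}[1]{\mathcal{#1}}

\title{\LARGE \bf The Price of Navigation in Deterministic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov Decision Process (MDP) $\phi$ with deterministic transitions, the smallest achievable regret is known to be $C(\phi)\log T+o(\log T)$. We determine the next term. For every communicating deterministic MDP with a unique optimal cycle, we prove that the regret in excess of $C(\phi)\log T$, divided by $\sqrt{\log T}$, has limit superior at least $K(\phi)$, the value of an inventory problem on the graph of the MDP. The bound applies to every policy with a mild uniform regret guarantee. A single policy attains it on all instances satisfying a regularity condition, which for Bernoulli rewards holds almost everywhere. On these instances, $K(\phi)$ is positive exactly when the optimal cycle and the cycles that must be explored form a disconnected graph. We show that $K(\phi)$ vanishes for MDPs with disjoint cycles, and we compute it in closed form on an open family where it is positive.
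\end{abstract}

\section{INTRODUCTION}

A learner in an unknown Markov Decision Process (MDP) has to keep testing decisions that appear to be poor, and its regret records what these tests cost. Problem-specific lower bounds state how small this cost can be on a given system. Unlike a bandit player, the learner must also travel to the place where a test can be made. How much regret does this travel cause?

For MDPs with deterministic transitions, Tranos and Proutiere \cite{tranos} proved that every uniformly good policy satisfies
\begin{equation}\label{eq:first}
\liminf_{T\to\infty}R_T^\pi(\phi)/\log T\ \ge\ C(\phi),
\end{equation}
where $C(\phi)$ is the cost of the cheapest flow that collects enough information. Their examples suggest that navigation may come for free. A flow, however, can be supported on several disconnected pieces of the graph, and $C(\phi)$ charges nothing for moving between them. The learner can visit a distant piece often and pay for the trips, or visit it rarely and pay for samples long before they are needed. We show that the best compromise costs $K(\phi)\sqrt{\log T}$, and we identify $K(\phi)$.

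\subsection{Related Work}

Logarithmic lower bounds originate with Lai and Robbins \cite{lai}. They were extended to controlled Markov chains, under recurrence assumptions, in \cite{burnetas,graves,ok}. Logarithmic upper bounds for deterministic and for communicating MDPs appear in \cite{ortner} and \cite{jaksch}. The works closest to ours are \cite{tranos}, its extension to all communicating MDPs by Boone and Maillard \cite{boonemaillard}, and the matching algorithm of Boone \cite{boone}. They settle the coefficient of $\log T$ and leave an $o(\log T)$ remainder on both sides.

For classical bandits the second-order term is of order $\log\log T$ \cite{honda,garivier}. To obtain a lower bound at that scale, Garivier, M\'enard and Stoltz \cite{garivier} require a regret guarantee that is uniform over instances, and we adopt this idea. For bandits with switching costs, Agrawal, Hegde and Teneketzis \cite{agrawal} sample in blocks of growing length, which makes the cost of switching $o(\log T)$. Our policy also samples in blocks. It tracks an estimated optimal allocation and checks a likelihood test, as in \cite{graves,combes,ok}.

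The balance between ordering costs and holding costs goes back to Harris \cite{harris}. Its multi-item form is the joint replenishment problem \cite{federgruen,adelman}. We are not aware of an earlier use of this problem in a regret lower bound.

\subsection{Contributions}

We strengthen \eqref{eq:first} by a second-order term. For every instance with a unique optimal cycle and every strongly good policy (Definition~\ref{def:good}), Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\frac{R_T^\pi(\phi)-C(\phi)\log T}{\sqrt{\log T}}\ \ge\ K(\phi).
\end{equation}
It also bounds the limit inferior. Some condition beyond uniform goodness is necessary for such a result, as we show at the end of Section~\ref{sec:upper}.

We then prove that the constant is exact. Theorem~\ref{thm:upper} provides one strongly good policy for which \eqref{eq:main} is an equality on every regular instance. For Bernoulli rewards, the regular instances form an open set of full measure, whatever the graph. On the remaining instances we prove only the lower bound.

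Finally, we characterize the regular instances with $K(\phi)>0$ by a connectivity condition, and we compute $K(\phi)$ in two examples.

\section{PROBLEM FORMULATION}

This section fixes the model, which is that of \cite{tranos}, and rewrites the constant $C(\phi)$ in terms of cycles.

\subsection{Deterministic Markov Decision Processes}

A communicating deterministic MDP (DMDP) is described by a known, finite, strongly connected directed graph. Its $S$ vertices are the states, and its edge set $E$ is the set of state-action pairs. Loops and parallel edges are allowed.

Rewards come from the exponential family with densities proportional to $e^{\theta\xi}$, $\theta\in\RR$, with respect to a probability measure $\nu$ on $[0,1]$ whose support contains $0$ and $1$. We parameterize the family by its mean and identify a DMDP with its vector of mean rewards $\phi\in\Phi:=(0,1)^E$. The divergence between the laws with means $x$ and $y$ is $\kl(x,y)=\sup_t\{tx-\log\EE_y e^{t\xi}\}$, a formula that also covers $x\in\{0,1\}$. We use the following standard facts. The function $\kl$ is smooth on $(0,1)^2$, and $\kl(x,y)\ge2(x-y)^2$. For $x\le y$ it is decreasing in $x$ and strictly increasing in $y$, and it tends to infinity as $y\to1$. The average $\hat x$ of $n$ samples with mean $y$ satisfies Chernoff's bound $\PP[n\kl(\hat x,y)\ge u]\le2e^{-u}$.

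A policy $\pi$ chooses edges $e_1,e_2,\dots$ along a walk. It may use its past observations and private randomness, and it does not know the horizon. Its regret $R_T^\pi(\phi)$ is the largest value of $\sum_{t\le T}\phi_{e_t}$ over all walks from the initial state, minus the expectation of this sum under $\pi$. The initial state is arbitrary and is omitted from the notation.

\subsection{Graphs and Cycles}

Let $\set C$ be the set of simple cycles, which we call cycles. A \emph{lap} is one traversal of a cycle. The gain of $D\in\set C$ is $g_\phi(D)=|D|^{-1}\sum_{e\in D}\phi_e$, and $g^\star_\phi$ is the largest gain. The \emph{cost} of a walk is the sum of $g^\star_\phi-\phi_e$ over its steps, so a lap of $D$ costs
\[
d_D(\phi)=|D|\,(g_\phi^\star-g_\phi(D))\ge0 .
\]
We write $\gap(\phi)$ for the smallest positive value of $g^\star_\phi-g_\phi(D)$, or $\infty$ if there is none.

Erasing cycles as they are formed splits any walk into laps and a path of fewer than $S$ edges. Let $L_T(D)$ be the number of laps of $D$ in the first $T$ steps. Then, with error terms that depend only on $S$,
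\begin{equation}\label{eq:regret}
R_T^\pi(\phi)=\EE_\phi\sum_{t\le T}(g^\star_\phi-\phi_{e_t})+O(1)=\sum_{D}d_D(\phi)\,\EE_\phi L_T(D)+O(1).
\end{equation}

Suppose that $\phi$ has a unique optimal cycle $D^\star$. Its confusing set $\Delta(\phi)$ consists of the $\psi\in\Phi$ that agree with $\phi$ on $D^\star$ and under which $D^\star$ is not optimal. For $z\in\RR_+^{\set C}$, let
\[
a_D(\phi,\psi)=\sum_{e\in D}\kl(\phi_e,\psi_e),\qquad I_\phi(z)=\inf_{\psi\in\Delta(\phi)}z\cdot a(\phi,\psi),
\]
with $\inf\emptyset=\infty$. The function $I_\phi$ is nondecreasing, positively homogeneous and superadditive. The navigation constraints of \cite{tranos} state that the visit rates form a circulation, that is, a nonnegative combination of cycles. The constant in \eqref{eq:first} is therefore
\begin{equation}\label{eq:C}
C(\phi)=\min\{d(\phi)\cdot z:\ z\in\RR_+^{\set C},\ I_\phi(z)\ge1\}.
\end{equation}
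The feasible set is closed and convex, and it contains all large constant vectors. The coordinate $z_{D^\star}$ plays no role and every other coordinate has positive cost, so the minimum is attained. We let $z(\phi)$ be the minimizer of least Euclidean norm. Its $D^\star$ coordinate is zero.

Let $\Gamma(\phi)$ be the set of $\psi\in\Phi$ for which some cycle $D\ne D^\star$ satisfies
\begin{equation}\label{eq:Gamma}
\psi\ge\phi,\qquad \psi=\phi\ \text{ outside }D\setminus D^\star,\qquad g_\psi(D)=g^\star_\phi .
\end{equation}
We may replace $\Delta(\phi)$ by $\Gamma(\phi)$ in the definition of $I_\phi$. Indeed, every element of $\Gamma(\phi)$ is a limit of confusing models. Conversely, let $\psi$ be confusing, with $g_\psi(D)>g^\star_\phi$. Then $\phi+s(\psi-\phi)^+\mathbf 1_D$ lies in $\Gamma(\phi)$ for some $s\in(0,1)$, and its divergence from $\phi$ is no larger on any edge.

\section{SECOND-ORDER REGRET LOWER BOUND}\label{sec:lower}

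Throughout this section, $\phi$ has a unique optimal cycle, and we abbreviate $C=C(\phi)$, $d=d(\phi)$, $z=z(\phi)$ and $a(\psi)=a(\phi,\psi)$. The statement of the bound needs four definitions. Recall that $\pi$ is uniformly good if $R_T^\pi(\psi)=o(T^\alpha)$ for all $\psi\in\Phi$ and $\alpha>0$.

\begin{definition}\label{def:good}
A policy $\pi$ is \emph{strongly good} if, for every compact $\set K\subset\Phi$,
\[
\sup\big\{\log(1+R_T^\pi(\psi)):\ \psi\in\set K,\ \gap(\psi)\ge1/\log T\big\}=o(\sqrt{\log T}).
\]
\end{definition}

A strongly good policy is uniformly good. Any policy whose regret is bounded by a polynomial in $\log T$ and $1/\gap(\psi)$, the usual form of a finite-time guarantee, is strongly good.

\begin{definition}
Let $E_+$ be the union of $D^\star$ and the cycles $D$ with $z_D>0$. The connected components $H_0,\dots,H_J$ of the graph formed by $E_+$ are the \emph{islands}, with $D^\star\subset H_0$. We put $C_j=\sum_{D\subset H_j}d_Dz_D$, so that $\sum_jC_j=C$.
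\end{definition}

\begin{definition}
The set of \emph{binding} models is $\Psi=\{\psi\in\Gamma(\phi):z\cdot a(\psi)=1\}$. Let
\[
W=\mathrm{conv}\{d-C\,a(\psi):\psi\in\Psi\}
\]
if $C>0$, and $W=\{d\}$ if $C=0$. The set of \emph{tolls} is $W_+=W\cap\RR_+^{\set C}$.
\end{definition}

A toll $w_D$ is the cost of a lap of $D$, less the value of the information that the lap provides.

\begin{definition}
The \emph{base} is the first state of $D^\star$ in a fixed ordering of the states. A \emph{tour} is a closed walk from the base, possibly empty. It \emph{meets} an island if it contains one of its states; in particular, every tour meets $H_0$. A \emph{schedule} $\sigma$ consists of a period $\lambda(\sigma)>0$, finitely many times $0=u_0<u_1<\dots<\lambda(\sigma)$, and a tour $V_i$ for each $u_i$, where $V_0$ meets every island.

We let $\beta(\sigma)\in\RR_+^{\set C}$ count the laps into which the tours decompose. The times of the tours that meet $H_j$ cut $[0,\lambda(\sigma)]$ into intervals of lengths $\gamma_{j1},\gamma_{j2},\dots$, and the \emph{holding cost} of $\sigma$ is
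\[
h(\sigma)=\tfrac12\sum_jC_j\sum_l\gamma_{jl}^2 .
\]
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\pi$ be strongly good and let $\phi\in\Phi$ have a unique optimal cycle. Let $\underline\kappa$ and $\overline\kappa$ be the limits inferior and superior of $(R_T^\pi(\phi)-C(\phi)\log T)/\sqrt{\log T}$. Then $\underline\kappa\ge0$ and
\begin{equation}\label{eq:K}
\overline\kappa\ \ge\ K(\phi):=\max_{w\in W_+}\ \inf_\sigma\ \frac{2\,w\cdot\beta(\sigma)+h(\sigma)}{\lambda(\sigma)} .
\end{equation}
Moreover, if $\overline\kappa<\infty$, then $4\,\underline\kappa\,\overline\kappa\ge K(\phi)^2$.
\end{theorem}

We prepare the proof with two propositions. The first shows that extra laps $p$ can be exchanged for a part $Mz$ of the optimal allocation, and deduces that tolls exist. It uses the minimax theorem \cite{sion} in the following form: if $X$ is compact and convex, $Y$ is convex, both are finite-dimensional, and $f$ is affine in each variable, then $\max_X\inf_Yf=\inf_Y\max_Xf$.

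\begin{proposition}\label{prop:exchange}
(i) If $\psi\in\Psi$ and $D$ is as in \eqref{eq:Gamma}, then $D\subset E_+$. Hence $\psi$ differs from $\phi$ on one island only, and $\Psi$ is compact.

(ii) Let $p\in\RR^{\set C}$ have positive entries, and let $M\ge0$ satisfy $M<p\cdot a(\psi)$ for all $\psi\in\Psi$. Then $I_\phi((n-M)z+p)>n$ for some integer $n>M$.

(iii) The set $W_+$ is compact and nonempty.
\end{proposition}

\begin{proof}
(i) Since $z\cdot a(\psi)=1$, some edge $f\in D\setminus D^\star$ with $\psi_f>\phi_f$ lies on a cycle in the support of $z$. Suppose that there is an edge $e\in D\setminus E_+$. Raising $\psi_e$ and lowering $\psi_f$ by the same small amount keeps $\psi$ in $\Gamma(\phi)$ and makes $z\cdot a(\psi)<1$, which contradicts the feasibility of $z$. So $D\subset E_+$. The equation $z\cdot a(\psi)=1$ then keeps all coordinates of $\psi$ away from $1$, and compactness follows.

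(ii) Suppose not. For each integer $n>M$ there is then $\psi_n\in\Gamma(\phi)$ with
\[
(n-M)\,z\cdot a(\psi_n)+p\cdot a(\psi_n)\le n+1/n .
\]
As $z\cdot a(\psi_n)\ge1$, we get $p\cdot a(\psi_n)\le M+1/n$ and $z\cdot a(\psi_n)\to1$. Every edge lies on a cycle and $p$ is positive, so the $\psi_n$ stay in a compact subset of $\Phi$. A limit point $\psi$ belongs to $\Psi$ and has $p\cdot a(\psi)\le M$, a contradiction.

(iii) Compactness follows from (i), and the case $C=0$ is trivial. Let $C>0$. For $p,M,n$ as in (ii), the vector $((n-M)z+p)/n$ is feasible in \eqref{eq:C}, so $d\cdot p\ge MC$. Thus $\Psi\neq\emptyset$, since otherwise $M$ could be arbitrarily large, and
\begin{equation}\label{eq:maxw}
\max_{w\in W}w\cdot p=d\cdot p-C\min_{\psi\in\Psi}p\cdot a(\psi)\ge0 .
\end{equation}
By the minimax theorem, some $w\in W$ has $w\cdot p\ge0$ for all positive $p$. This $w$ is nonnegative.
\end{proof}

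The maximum in \eqref{eq:K} is thus attained, the inner infimum being upper semicontinuous in $w$.

Let $\Lambda_T(\psi)$ be the log-likelihood ratio of $\phi$ against $\psi$ after $T$ steps. The first-order theory uses only that $\EE_\phi\Lambda_T(\psi)$ is at least about $\log T$. We need to know that a surplus on some trajectories cannot make up for a deficit on others. This follows from a change of measure in the manner of \cite{lai}. Below, $c$ denotes positive constants that may depend on $\phi$ and $\psi$ and may change from line to line.

\begin{proposition}\label{prop:deficit}
Let $\psi\in\Psi$, let $D$ be as in \eqref{eq:Gamma}, fix $e\in D\setminus D^\star$, and put $\psi^\delta=\psi+\delta\mathbf 1_e$. For all small $\delta>0$, all $T\ge4S$ and every policy $\pi$,
\begin{equation}\label{eq:deficit}
\EE_\phi(\log T-\Lambda_T(\psi))^+\le\log\frac{1+R^\pi_T(\psi^\delta)}{\delta}+c+c\Big(\delta+\frac{\log T}{T}\Big)(1+R^\pi_T(\phi)).
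\end{equation}
If $\pi$ is strongly good, the left side is $o(\sqrt{\log T})$ along any sequence of horizons on which $R_T^\pi(\phi)=O(\log T)$.
\end{proposition}

\begin{proof}
Let $\set E=\{|D^\star|L_T(D^\star)\ge T/2\}$. Outside $\set E$, the walk contains at least $T/(4S)$ laps of cycles other than $D^\star$. Under $\psi^\delta$, the gain of $D^\star$ is at least $\delta/S$ below the optimum. By \eqref{eq:regret} and Markov's inequality,
\[
\PP_\phi[\set E^c]\le\frac{c(1+R_T^\pi(\phi))}{T},\qquad \PP_{\psi^\delta}[\set E]\le\frac{c(1+R_T^\pi(\psi^\delta))}{\delta T}.
\]
Write $\Lambda'=\Lambda_T(\psi^\delta)$. Jensen's inequality gives
\[
\EE_\phi[\mathbf 1_{\set E}(\log T-\Lambda')^+]\le\EE_\phi\log(1+T\mathbf 1_{\set E}e^{-\Lambda'})\le\log(1+T\,\PP_{\psi^\delta}[\set E]).
\]
Since $\EE_\phi(\Lambda')^-\le\EE_\phi e^{-\Lambda'}=1$, the contribution of $\set E^c$ is at most $1+\PP_\phi[\set E^c]\log T$. Rewards are bounded, so $|\Lambda'-\Lambda_T(\psi)|$ is at most $c\delta$ times the number of uses of $e$. By \eqref{eq:regret}, this number has mean at most $c(1+R_T^\pi(\phi))$. This proves \eqref{eq:deficit}.

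The gains under $\psi^\delta$ are finitely many affine functions of $\delta$, so $\gap(\psi^\delta)\ge\delta/c'$ for some constant $c'$ and all small $\delta$. The last claim follows by taking $\delta=c'/\log T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $C=0$, then $H_0$ is the only island, the empty tour gives $K(\phi)=0$, and the claims follow from $R^\pi_T\ge0$. Let $C>0$, and let $w$ attain the maximum $K=K(\phi)$. Write $w=d-\sum_i\mu_ia(\psi^i)$ as a finite sum, with $\psi^i\in\Psi$, $\mu_i>0$ and $\sum_i\mu_i=C$.

\textbf{Decomposition of the regret.} Let $H_{j(i)}$ be the island on which $\psi^i$ differs from $\phi$. We have $w\ge0$ and $z\cdot w=0$, so $z_Dw_D=0$ for all $D$. Summing over $D\subset H_j$ yields
\begin{equation}\label{eq:weights}
\sum_{i:\,j(i)=j}\mu_i=C_j .
\end{equation}
Give the edge $e$ the toll $g^\star_\phi-\phi_e-\sum_i\mu_i\kl(\phi_e,\psi^i_e)$. A lap of $D$ then has toll $w_D\ge0$, so every walk has toll at least $-c$. For real $u\ge0$ put $T(u)=\lfloor e^u\rfloor$. Let $Y(u)$ be the toll of the first $T(u)$ steps, and let
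\[
y(u)=\EE_\phi Y(u),\qquad X_i(u)=\Lambda_{T(u)}(\psi^i)-u .
\]
Since $\EE_\phi\Lambda_T(\psi)=\EE_\phi\sum_{t\le T}\kl(\phi_{e_t},\psi_{e_t})$, equation \eqref{eq:regret} becomes
\begin{equation}\label{eq:identity}
R^\pi_{T(u)}(\phi)-Cu=y(u)+\sum_i\mu_i\,\EE_\phi X_i(u)+O(1).
\end{equation}
We have $y(u)\ge-c$. At the horizons where $R_T^\pi(\phi)\le(C+1)\log T$, Proposition~\ref{prop:deficit} gives $\EE_\phi X_i(u)^-=o(\sqrt u)$. The other horizons need no argument, and we obtain $\underline\kappa\ge0$.

Assume from now on that $\overline\kappa<\infty$. Then $R_T^\pi(\phi)=O(\log T)$, and $\EE_\phi X_i(u)^-=o(\sqrt u)$ as $u\to\infty$. Let $\ell=\liminf y(u)/\sqrt u$. By \eqref{eq:identity}, $0\le\ell\le\underline\kappa$. Fix $Q\ge1$ and put $F(x)=x^++Qx^-=x+(Q+1)x^-$. Again by \eqref{eq:identity},
\begin{equation}\label{eq:F}
\sum_i\mu_i\,\EE_\phi F(X_i(u))\le(\overline\kappa-\ell+o(1))\sqrt u .
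\end{equation}

\textbf{Extraction of a schedule.} Let $b=m^3$ and $b'=(m+1)^3$ for a large integer $m$. For an integer $n$, let $t_n$ be the first $t\ge T(n)$ such that the walk is at the base after $t$ steps. Let $\set G$ be the event that $t_n<T(n+1)$ for all $b\le n<b'$. A walk that avoids the base uses an edge outside $D^\star$ at least once in every $S$ steps. The expected number of such steps up to time $T(n+1)$ is $O(n)$. Markov's inequality gives $\PP_\phi[\set G^c]\le\sum_{n\ge b}O(ne^{-n})=o(1)$.

On $\set G$, the steps $t_n+1,\dots,t_{n+1}$ form a tour for each $n\in\{b,\dots,b'-2\}$. Place this tour at time $n-b$, and prefix to the first one a fixed tour that meets all islands. The result is a schedule $\sigma$ of period $b'-b-1$. Because $T(b)\le t_b$ and $t_{b'-1}<T(b')$,
\begin{equation}\label{eq:tollbound}
w\cdot\beta(\sigma)\le Y(b')-Y(b)+c .
\end{equation}
We take $c$ large enough that the right side is nonnegative on every trajectory.

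Consider one of the intervals $[n-b,n'-b]$ that $\sigma$ defines for the island $H_{j(i)}$, and suppose that its length $\gamma$ exceeds $2$. No edge of this island is used in the steps $t_{n+1}+1,\dots,t_{n'}$. Hence $\Lambda_{T(u)}(\psi^i)$ is constant for $u\in[n+2,n']$, where $X_i$ has slope $-1$. It follows that
\[
\int_{n}^{n'}F(X_i(u))\,du\ \ge\ \min_{s\in\RR}\frac{s^2+Q(\gamma-2-s)^2}{2}=\frac{Q}{Q+1}\cdot\frac{(\gamma-2)^2}{2}.
\]
Every $\gamma\ge0$ satisfies $\gamma^2\le((\gamma-2)^+)^2+4\gamma$. Summing over the intervals and using \eqref{eq:weights}, we obtain
\begin{equation}\label{eq:holdbound}
h(\sigma)\le\Big(1+\frac1Q\Big)\sum_i\mu_i\int_b^{b'}F(X_i(u))\,du+2C(b'-b).
\end{equation}

\textbf{Comparison with the best schedule.} Fix $\theta>0$ and divide all times in $\sigma$ by $\rho=\theta\sqrt b$. Applied to the rescaled schedule, the definition of $K$ gives
\[
2\rho\,w\cdot\beta(\sigma)+h(\sigma)/\rho\ \ge\ K(b'-b-1)\qquad\text{on }\set G .
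\]
Insert \eqref{eq:tollbound} and \eqref{eq:holdbound}, whose right sides are always nonnegative, take expectations, and use \eqref{eq:F}. Since $\sqrt b=o(b'-b)$ and $(b'-b)/(2\sqrt b)\sim\sqrt{b'}-\sqrt b$, we find
\[
\theta\,(y(b')-y(b))\ge\Big(K-\Big(1+\frac1Q\Big)\frac{\overline\kappa-\ell}{\theta}-o(1)\Big)(\sqrt{b'}-\sqrt b).
\]
Sum over $m$, and note that $y(u)\ge y(m^3)-c$ for $u\ge m^3$. This gives $\theta\ell\ge K-(1+1/Q)(\overline\kappa-\ell)/\theta$. Letting $Q\to\infty$,
\[
\theta\ell+(\overline\kappa-\ell)/\theta\ \ge\ K\qquad\text{for all }\theta>0 .
\]
The choice $\theta=1$ yields $\overline\kappa\ge K$. The infimum over $\theta$ yields $K^2\le4\ell(\overline\kappa-\ell)\le4\underline\kappa\,\overline\kappa$.
\end{proof}

Theorem~\ref{thm:lower} treats statistical evidence as a stock. On the time scale $u=\log T$, each island uses up its stock at unit rate and can be resupplied only by a visit. A unit of stock on $H_j$ accounts for $C_j$ units of regret, and a tour costs its toll. The inner problem in \eqref{eq:K} is the joint replenishment problem with these costs. When $K(\phi)>0$, the last assertion adds that a policy whose excess regret is $O(\sqrt{\log T})$ has an excess of that order at every large horizon. The argument also contains \eqref{eq:first}: for a uniformly good policy, insert \eqref{eq:deficit} with a fixed $\delta$ into \eqref{eq:identity}, and let $T\to\infty$ and then $\delta\to0$.

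\section{TIGHTNESS OF THE LOWER BOUND}\label{sec:upper}

We now construct a policy that attains \eqref{eq:K}. It knows the graph and the reward family, but neither $\phi$ nor $T$.

\begin{definition}
A DMDP $\phi$ is \emph{regular} if it has a unique optimal cycle and the map $x\mapsto z(x)$ is twice continuously differentiable, with constant support, in a neighborhood of $\phi$.
\end{definition}

\begin{proposition}\label{prop:regular}
(i) The regular instances form an open set. If $\nu$ has finite support, and in particular for Bernoulli rewards, this set has full Lebesgue measure in $\Phi$.

(ii) Near a regular $\phi$, the vector $z(x)$ depends only on $(x_e)_{e\in E_+}$.
\end{proposition}

\begin{proof}
(i) Openness is clear. The instances with several optimal cycles lie in finitely many hyperplanes. If $\nu$ has finite support, then $\kl$, and with it $z(\cdot)$, is first-order definable with parameters in $(\RR,+,\cdot,<,\exp)$. This structure is o-minimal \cite{wilkie}. In an o-minimal expansion of the real field, the domain of a definable map can be split into finitely many cells, each open or a submanifold of lower dimension, on which the map is twice continuously differentiable \cite[Section 4]{dries}. Apply this to each of the finitely many definable sets on which the support of $z$ is fixed. All points of the open cells are regular, and the other cells have measure zero.

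(ii) Let $x,x'$ be close to $\phi$ and agree on $E_+$. They have the same confusing set. A vector with the support of $z(\phi)$ has the same cost and the same value of $I$ at $x$ and at $x'$. So $z(x)$ and $z(x')$ are both optimal for both instances, and they coincide because the minimizer of least norm is unique.
\end{proof}

\textbf{Local plans.} Let $B$ be a compact box with rational corners inside the regular set. The optimal cycle, the support of $z$ and the islands are the same throughout $B$. A \emph{plan} consists of such a box, a schedule $\sigma$ for its islands with rational times and rational period $\lambda$, a rational vector $v\in\RR_+^{\set C}$, and rationals $0\le M<n$. We require that $p=\beta(\sigma)+v$ satisfy
\begin{equation}\label{eq:valid}
I_x((n-M)z(x)+p)\ge n\qquad\text{for all }x\in B .
\end{equation}
In words, one period of tours and $v$ extra laps can replace the laps $Mz(x)$. Let $\tau_x=d(x)\cdot p-MC(x)$, and let $h_x(\sigma)$ be the holding cost under $x$. The \emph{value} of the plan is
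\[
\max_{x\in B}\ \max\{4\tau_x,\ 2h_x(\sigma)\}/\lambda .
\]
We fix an enumeration of the countably many plans. The \emph{size} of a plan is the largest of the following numbers: its index, $\lambda$, $1/\lambda$, $n$, $\|v\|_1$, $\max_B\|z\|_1$, the number of its tours, and their total length.

\begin{proposition}\label{prop:plan}
If $\phi$ is regular and $\varepsilon>0$, there is a plan of value at most $K(\phi)+\varepsilon$ whose box contains $\phi$ in its interior.
\end{proposition}

\begin{proof}
Consider the set of pairs $(\beta(\sigma)+v,\,h(\sigma))/\lambda(\sigma)$, where $\sigma$ is a schedule and $v$ is positive. Every schedule starts with a tour that meets all islands, so $\beta$, $h$ and $\lambda$ add when schedules are concatenated. The closure of this set is therefore convex. By the minimax theorem,
\[
\inf_{\sigma,v}\max_{w\in W}\frac{2w\cdot(\beta(\sigma)+v)+h(\sigma)}{\lambda(\sigma)}
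=\max_{w\in W}\inf_{\sigma,v}\frac{2w\cdot(\beta(\sigma)+v)+h(\sigma)}{\lambda(\sigma)}=K(\phi),
\]
because the infimum on the right is $-\infty$ for $w\notin W_+$. Choose $\sigma$ and $v$ with $(2\tau+h)/\lambda<K(\phi)+\varepsilon$, where $\tau=\max_Ww\cdot p\ge0$. Multiplying all times by $\rho$ turns $\max\{4\tau,2h\}/\lambda$ into $\max\{4\tau/\rho,2\rho h\}/\lambda$, whose infimum over $\rho$ is $\sqrt{8\tau h}/\lambda\le(2\tau+h)/\lambda$. After rescaling and a small perturbation, the data are rational and $\max\{4\tau,2h\}/\lambda<K(\phi)+\varepsilon$.

Take a rational $M\ge0$ slightly below $\min_\Psi p\cdot a(\psi)$, or $M=0$ if $C(\phi)=0$. By \eqref{eq:maxw}, the last strict inequality persists with $\tau_\phi$ in place of $\tau$. Proposition~\ref{prop:exchange}(ii) provides $n$ with $I_\phi((n-M)z(\phi)+p)>n$.

We claim that the inequality in \eqref{eq:valid} holds near $\phi$. Otherwise there are $x_l\to\phi$ and $\psi_l\in\Gamma(x_l)$ with $((n-M)z(x_l)+p)\cdot a(x_l,\psi_l)<n$. As $p$ is positive, the $\psi_l$ stay in a compact subset of $\Phi$. A limit point lies in $\Gamma(\phi)$ and contradicts the choice of $n$. Since $\tau_x$ and $h_x(\sigma)$ are continuous in $x$, a small enough box around $\phi$ completes the plan.
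\end{proof}

\textbf{The policy.} The policy runs in epochs $k=1,2,\dots$, and stage $m$ consists of the epochs $m^3\le k<(m+1)^3$. The rewards of all laps and tours in items 1 to 4 below are \emph{recorded}. We write $N_e$ for the number of recorded rewards of $e$, and $\hat x_e$ for their average. In items 1, 2 and 6, the policy moves between cycles along shortest paths, which are not recorded. It keeps a counter $Z_D$, initially zero, for each cycle. Balls are taken in the maximum norm.

At the start of stage $m$, the policy does the following.
\begin{enumerate}
\item[1)] It makes one lap of every cycle. Among the plans of size at most $\log m$ whose box contains the ball of radius $2m^{-1/4}$ around $\hat x$, it selects the first one of least value. Let $\hat D$ be the optimal cycle on that box, and write $p_m,M_m,n_m$ for the parameters of the plan. If there is no such plan, we put $q_m=M_m=0$, item 2 is skipped, and each epoch of the stage consists of item 6 alone.
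\item[2)] Let
\[
\rho_m=m^{3/2},\qquad q_m=\Big\lfloor\frac{(m+1)^3-m^3}{\lambda\rho_m}\Big\rfloor,\qquad A_m=\sum_{i<m}q_iM_i .
\]
The policy makes $\lceil q_mv_D\rceil$ laps of each cycle $D$, moves to the base of $\hat D$, and draws $U$ uniformly from $[0,\lambda)$. The tour $V_i$ is \emph{due} at each point of $m^3+\rho_m(u_i-U+\lambda\mathbb Z)$ that lies in $[m^3,(m+1)^3)$. The tour $V_0$ is also due at $m^3$.
\end{enumerate}
In each epoch $k$ of the stage, it does the following.
\begin{enumerate}
\item[3)] It runs the tours due in $[k,k+1)$, in order. When a tour first reaches an island of the plan, it pauses for a \emph{refill}. Let $t'$ be the next due time in this stage of a tour meeting that island, or $(m+1)^3$ if there is none. Let $\bar x$ be the projection of $\hat x$ on $B$. Each cycle $D$ of the island with $z_D(\bar x)>0$ has the \emph{target} $(t'+m-A_m)\,z_D(\bar x)$, and its counter is updated by
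\[
Z_D\leftarrow\max\{Z_D+1,\ \lceil\text{target}\rceil\}.
\]
The policy makes as many laps of $D$ as the increase in $Z_D$, and also one lap of $\hat D$ if the island contains $\hat D$. These laps form a connected Eulerian multigraph that covers the island, so they are made as one closed walk with no additional steps.
\item[4)] It makes $k^3$ laps of $\hat D$.
\item[5)] It tests whether
\begin{equation}\label{eq:test}
\sum_eN_e\,\kl(\hat x_e,\psi_e)\ge k+\log^2k\quad\text{for all $\psi\in\Phi$ under which $\hat D$ is not optimal.}
\end{equation}
If so, it \emph{commits} to $\hat D$, meaning that it makes $\lceil e^k\rceil$ laps of it, and the epoch ends.
\item[6)] Otherwise, it makes $k^8$ laps of every cycle, commits in the same way to the cycle with the best average reward in these laps, and returns to the state where this item began.
\end{enumerate}

Up to the end of epoch $k$, items 1 to 4 take $O(k^4)$ steps, and all steps outside commitments number $O(k^9)$. The constants depend only on the graph. Epoch $k$ has at least $e^k$ steps and every walk costs at least $-S$. So $R_T^\pi$ is at most the expected cost of the first $\lceil\log T\rceil$ epochs, plus $O(1)$.

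\begin{theorem}\label{thm:upper}
The policy $\pi$ above is strongly good, and every regular $\phi$ satisfies
\[
\limsup_{T\to\infty}\frac{R_T^\pi(\phi)-C(\phi)\log T}{\sqrt{\log T}}=K(\phi).
\]
\end{theorem}

\begin{proof}
We may assume that the recorded rewards of each edge $e$ are read from an i.i.d.\ sequence $\xi_{e,1},\xi_{e,2},\dots$, these sequences being independent.

\textbf{Strong goodness.} Let $\psi\in\Phi$ be the true instance. If $\hat D$ is not optimal and the test succeeds in epoch $k$, then the inequality in \eqref{eq:test} holds at $\psi$. For a fixed value of $N_e$, Chernoff's bound gives $\EE\exp((1-1/k)N_e\kl(\hat x_e,\psi_e))\le2k$. For large $k$ we have $N_e\le k^5$. By independence and a union bound over the counts, a wrong commitment in item 5 has probability at most
\[
(2k^6)^{|E|}\exp\big(-(1-1/k)(k+\log^2k)\big).
\]
By Hoeffding's inequality, a wrong commitment in item 6 has probability at most $2|\set C|\exp(-k^8\gap(\psi)^2/2)$. This is at most $2|\set C|e^{-k^2/2}$ once $k\ge\gap(\psi)^{-1/3}$. Both bounds remain summable after multiplication by $e^k$. Hence all commitments together have expected cost $O(\exp(\gap(\psi)^{-1/3}))$, and
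\[
R_T^\pi(\psi)=O\big(\log^9T+\exp(\gap(\psi)^{-1/3})\big)
\]
uniformly in $\psi$. So $\pi$ is strongly good. By Theorem~\ref{thm:lower}, it remains to bound the limit superior from above.

\textbf{A concentration event.} Fix a regular $\phi$ and $\varepsilon>0$, and use the abbreviations of Section~\ref{sec:lower}. Let $k$ be a large epoch, let $m$ be its stage, and put $m_0=\lceil k^{1/30}\rceil$. We write $\tO(f)$ for a quantity bounded in absolute value by $f$ times a fixed power of $\log k$. Let $\set G_k$ be the event that
\begin{equation}\label{eq:conc}
\Big|\sum_{l<i\le l'}(\xi_{e,i}-\phi_e)\Big|\le\sqrt{l'-l}\,\log k\qquad\text{for all $e$ and all }0\le l<l'\le k^5 .
\end{equation}
By Hoeffding's inequality, $\PP[\set G_k^c]$ decays faster than any power of $k$.

On $\set G_k$, every estimate used in a stage $i\in[m_0,m]$, up to epoch $k$, is within $i^{-1/2}\log k\le i^{-1/4}$ of $\phi$. The plan of Proposition~\ref{prop:plan} is thus eligible in these stages. So the selected plan has value at most $K(\phi)+\varepsilon$, and its box contains the ball of radius $i^{-1/4}$ around $\phi$. In particular it has the correct optimal cycle, support and islands, and $\bar x=\hat x$.

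The size restriction gives $q_i=\tO(\sqrt i)$, which has the following consequences up to epoch $k$.
\begin{itemize}
\item The number of refills, the number of steps in tours and in items 1 and 2, and the sums $A_m$ and $\sum_iq_in_i$ are all $\tO(\sqrt k)$.
\item We have $A_{i+1}-A_i=\tO(k^{1/6})$, and a refill due at time $t$ has $t'-t=\tO(\sqrt k)$.
\item The stages before $m_0$ contain $O(k^{2/5})$ steps of items 1 to 4. They contribute $\tO(k^{1/10})$ to $A_m$ and to each $Z_D$.
\end{itemize}

\textbf{Tracking of the allocation.} Let $x^k$ and $Z^k$ be the estimate and the counters at the end of epoch $k$. Let $t_j\ge k+1$ be the time $t'$ used in the last refill of $H_j$. We claim that on $\set G_k$, every $D\subset H_j$ with $z_D>0$ satisfies
\begin{equation}\label{eq:track}
Z^k_D=(t_j+m-A_m)\,z_D(x^k)+\tO(k^{1/4}).
\end{equation}
Unrolling the update shows that $Z_D$ is the maximum, over past refills, of the rounded target plus the number of later refills of $D$. Here the initial value zero counts as a target.

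From stage $m_0$ on, the target of a refill due at time $t$ is $(t+\tO(\sqrt k))(z_D+o(1))$. Thus the targets due before time $k/4$ are at most $kz_D/3$, and $Z_D\ge kz_D/8$ from epoch $\lfloor k/4\rfloor$ on. From that epoch on, \eqref{eq:conc} shows that the estimation error is $\tO(k^{-1/2})$ on $E_+$. It is $\tO(k^{-3/2})$ on $D^\star$, because of item 4. By Proposition~\ref{prop:regular}(ii) and the smoothness of $z$, the target at a time $t\ge k/4$ is $tz_D+\tO(\sqrt k)$. Hence $Z_D=k'z_D+\tO(\sqrt k)$ throughout each epoch $k'\in[k/2,k]$. Throughout the same epoch, every $e\in E_+\setminus D^\star$ has
\begin{equation}\label{eq:counts}
N_e=k'\eta_e+\tO(\sqrt k),\qquad\text{where }\eta_e=\sum_{D\ni e}z_D>0 .
\end{equation}
It also follows that, for a suitable $\omega=\tO(\sqrt k)$, no refill due before $k-\omega$ attains the maximum that defines $Z_D^k$.

Only $\tO(1)$ refills are due in $[k-\omega,k+1)$, since the period $\lambda\rho_i$ is then at least of order $\sqrt k/\log k$. Between any of them and the end of epoch $k$, the count of an edge $e\in E_+\setminus D^\star$ grows from some $l$ to some $l'$. Both are of order $k$, and $l'-l=\tO(\sqrt k)$ by \eqref{eq:counts}. By \eqref{eq:conc}, the estimate of $e$ moves by at most
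\[
\frac{\sqrt{l'-l}\,\log k}{l'}+\frac{(l'-l)\log k}{l'\sqrt l}=\tO(k^{-3/4}).
\]
The estimates on $D^\star$ move by less. Replacing $\hat x$ by $x^k$ in these targets therefore changes them by $\tO(k^{1/4})$. Finally, $t'$ is nondecreasing along the refills of an island, and the window contains at most one change of stage, which alters $m-A_m$ by $\tO(k^{1/6})$. This proves \eqref{eq:track}.

\textbf{Success of the test.} We show that \eqref{eq:test} holds in epoch $k$ on $\set G_k$. Suppose that some $\psi$ violates it. On $D^\star$ we have $N_e\ge k^3$, so $|\psi_e-x^k_e|\le1/k$ there. Let $x'$ equal $\psi$ on $D^\star$ and $x^k$ elsewhere. Then $x'$ lies in the boxes of all stages $m_0,\dots,m$. Moreover $\psi\in\Delta(x')$ and $z(x')=z(x^k)+O(1/k)$.

In the following sums, $i$ ranges over $m_0\le i<m$. Since $m\ge k^{1/3}-1$, equation \eqref{eq:track} gives
\[
Z^k\ge\Big(k+\frac m2-\sum_iq_iM_i\Big)z(x').
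\]
In stage $i$, each tour was run at least $q_i$ times. The recorded steps therefore include all edges of the laps $Z^k+\sum_iq_ip_i$, with multiplicity, and
\[
Z^k+\sum_iq_ip_i\ \ge\ \sum_iq_i\big((n_i-M_i)z(x')+p_i\big)+\Big(k+\frac m2-\sum_iq_in_i\Big)z(x').
\]
The last coefficient is positive. By \eqref{eq:valid} and superadditivity,
\[
\sum_eN_e\kl(x^k_e,\psi_e)\ \ge\ I_{x'}\Big(Z^k+\sum_iq_ip_i\Big)\ \ge\ k+\frac m2\ >\ k+\log^2k,
\]
a contradiction.

Item 6 is thus reached in a large epoch $k$ with probability at most $\PP[\set G_k^c]$. Together with the bound on commitments, this shows that items 5 and 6 have expected cost $O(1)$ over all epochs.

\textbf{Cost of exploration.} It remains to bound the cost of items 1 to 4 up to epoch $k$. The event $\set G_k^c$ contributes $O(k^4)\PP[\set G_k^c]=o(1)$. On $\set G_k$, the laps of $\hat D$ cost nothing from stage $m_0$ on. In a stage $i\in[m_0,m)$, each tour is run between $q_i$ and $q_i+2$ times, so the tours and items 1 and 2 cost $q_i\,d\cdot p_i+\tO(1)$. In stage $m$ they cost $\tO(k^{1/6})$. By \eqref{eq:track} and $z(x^k)=z+\tO(k^{-1/2})$, the laps counted by $Z^k$ cost
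\[
d\cdot Z^k=k\,d\cdot z(x^k)+\sum_jC_j(t_j-k)-CA_m+\tO(k^{1/3}).
\]
The total on $\set G_k$ is therefore
\begin{equation}\label{eq:total}
k\,d\cdot z(x^k)+\sum_{m_0\le i<m}q_i\,(d\cdot p_i-M_iC)+\sum_jC_j(t_j-k)+O(k^{2/5}).
\end{equation}
We treat the three main terms in turn.

By Taylor's formula and Proposition~\ref{prop:regular}(ii), the first term is $Ck+\tO(1)$ plus a fixed linear combination of the numbers $k(x^k_e-\phi_e)$, $e\in E_+\setminus D^\star$. Let $\Xi_e=N_e(x^k_e-\phi_e)$, with $N_e$ taken at the end of epoch $k$. By \eqref{eq:counts}, $k(x^k_e-\phi_e)=\Xi_e/\eta_e+\tO(1)$ on $\set G_k$. The decision to record a reward is made before the reward is seen, and the first $k$ epochs have bounded length. So $\EE\,\Xi_e=0$ by optional stopping. As $|\Xi_e|\le k^5$, we get $\EE[\mathbf 1_{\set G_k}\Xi_e]=o(1)$. The first term thus contributes at most $Ck+\tO(1)$ in expectation.

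By the definition of the value of a plan, the second term is at most
\[
\frac{K(\phi)+\varepsilon}{4}\sum_{i<m}\frac{(i+1)^3-i^3}{i^{3/2}}=\Big(\frac{K(\phi)+\varepsilon}{2}+o(1)\Big)\sqrt k .
\]

The third term is nonnegative, so we may replace $\set G_k$ by the larger event that the plan of stage $m$ has value at most $K(\phi)+\varepsilon$ and has $\phi$ in its box. This event is determined before $U$ is drawn. Now $t_j-(k+1)$ is at most the waiting time from $k+1$ to the next tour meeting $H_j$ in the periodic pattern of item 2, continued beyond the stage. Averaged over $U$, this waiting time is $\rho_m\sum_l\gamma_{jl}^2/(2\lambda)$. The conditional expectation of the third term is therefore at most
\[
C+\rho_m\frac{h(\sigma)}{\lambda}\le C+\frac{K(\phi)+\varepsilon}{2}\sqrt k .
\]

Adding these bounds with $k=\lceil\log T\rceil$ gives $R_T^\pi(\phi)\le C\log T+(K(\phi)+\varepsilon+o(1))\sqrt{\log T}$. As $\varepsilon$ is arbitrary, the proof is complete.
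\end{proof}

The construction also shows why Theorem~\ref{thm:lower} cannot hold for all uniformly good policies. Fix a regular $\phi$ with $C(\phi)>0$, and lengthen each commitment to its optimal cycle to $\lceil\exp(k+k^{2/3})\rceil$ laps. The first part of the proof then bounds the regret on any fixed instance by $\exp(O(\log^{2/3}T))$, so the modified policy is uniformly good. Let $k$ be the first epoch with $k+k^{2/3}\ge\log T$. Under $\phi$, time $T$ is reached by the end of epoch $k$ on $\set G_k$, and the later epochs add $O(1)$ in expectation. Hence $R_T^\pi(\phi)\le C(\phi)k+O(\sqrt k)$, and $\overline\kappa=-\infty$.

We can now say when navigation has a price at this order.

\begin{corollary}\label{cor:criterion}
If $\phi$ has a single island, then $K(\phi)=0$. If $\phi$ is regular and has at least two islands, then $K(\phi)>0$.
\end{corollary}

\begin{proof}
With a single island, take the empty tour and let $\lambda\to0$. In the second case, let $\phi'$ be obtained from $\phi$ by adding a small $\delta>0$ to every mean outside $E_+$. By Proposition~\ref{prop:regular}(ii), $z(\phi')=z(\phi)$ and $C(\phi')=C(\phi)$. By Proposition~\ref{prop:exchange}(i), the binding models of the two instances give the same vectors $a$. Also $d_D(\phi)=d_D(\phi')+\delta|D\setminus E_+|$. Since $\phi'$ has a toll by Proposition~\ref{prop:exchange}(iii), $\phi$ has a toll with $w_D\ge\delta|D\setminus E_+|$ for all $D$.

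A tour that meets $H_1$ uses an edge outside $E_+$. If a schedule has $n$ such tours, then $\sum_l\gamma_{1l}^2\ge\lambda^2/n$, and the ratio in \eqref{eq:K} is at least
\begin{equation}\label{eq:eoq}
\frac{2\delta n}{\lambda}+\frac{C_1\lambda}{2n}\ \ge\ 2\sqrt{\delta C_1}\ >\ 0 .
\end{equation}
This proves the claim.
\end{proof}

\section{EXAMPLES}

We evaluate $K(\phi)$ on two families, one for each case of Corollary~\ref{cor:criterion}.

\subsection{Disjoint Cycles}

Suppose that no two cycles share an edge, as in the line search problem of \cite{tranos}. As observed there, the constraints in \eqref{eq:C} decouple. For each $D\ne D^\star$ one obtains $z_D=1/I(D)$, where
\[
I(D)=\min\Big\{\sum_{e\in D}\kl(\phi_e,\psi_e):\ g_\psi(D)=g^\star_\phi\Big\}\in(0,\infty).
\]

\begin{corollary}
For Bernoulli rewards and every DMDP with disjoint cycles and a unique optimal cycle, the policy of Theorem~\ref{thm:upper} satisfies
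\[
R_T^\pi(\phi)=\sum_{D\ne D^\star}\frac{d_D(\phi)}{I(D)}\log T+o(\sqrt{\log T}).
\]
\end{corollary}

\begin{proof}
Every edge lies on a cycle, so $E_+=E$ and there is one island. The Bernoulli divergence has a positive second derivative in its second argument and diverges at both ends of $(0,1)$. The minimizer defining $I(D)$ is thus unique and interior, and it is smooth in $\phi$ by the implicit function theorem. So $\phi$ is regular, and Theorems~\ref{thm:lower} and~\ref{thm:upper} apply with $K(\phi)=0$.
\end{proof}

For this class, the suggestion in \cite{tranos} that navigation is free remains true at the scale $\sqrt{\log T}$.

\subsection{A Ring with Remote Loops}

Consider the ring $s_1\to s_2\to s_3\to s_4\to s_1$ and further states $v_1,\dots,v_J$. Each $v_j$ carries a loop with mean $r_j$ and is joined to the ring by edges $s_2\to v_j$ and $v_j\to s_1$; see Figure~\ref{fig:ring}. The cycles are the ring, the loops, and the triangles $X_j$ through $s_1,s_2,v_j$.

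\begin{figure}[ht]
\centering
\begin{tikzpicture}[shorten >=1pt,auto]
\node[state] (a) at (0,0) {$s_1$};
\node[state] (b) at (0,2) {$s_2$};
\node[state] (c) at (-2.4,2) {$s_3$};
\node[state] (d) at (-2.4,0) {$s_4$};
\node[state] (v) at (2.4,1) {$v_1$};
\path[->]
(a) edge node {$0.15$} (b)
(b) edge node[swap] {$0.95$} (c)
(c) edge node[swap] {$0.95$} (d)
(d) edge node[swap] {$0.95$} (a)
(b) edge node {$0.5$} (v)
(v) edge node {$0.5$} (a)
(v) edge[loop right] node {$0.5$} (v);
\end{tikzpicture}
\caption{A ring with one remote loop. Labels are mean rewards.}
\label{fig:ring}
\end{figure}

\begin{corollary}
Suppose that the ring is the unique optimal cycle and that $\phi_{s_1\to s_2}+2<3g^\star_\phi$. Then $\phi$ is regular, and
\[
C(\phi)=\sum_{j=1}^J\frac{g^\star_\phi-r_j}{\kl(r_j,g^\star_\phi)},\qquad
K(\phi)=2\sum_{j=1}^J\sqrt{d_{X_j}(\phi)\,\frac{g^\star_\phi-r_j}{\kl(r_j,g^\star_\phi)}} .
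\]
\end{corollary}

\begin{proof}
By assumption, no triangle reaches the gain $g^\star_\phi$ in a model that agrees with $\phi$ on the ring. So $\Gamma(\phi)$ consists of the $J$ models that raise one loop to $g^\star_\phi$. The solution of \eqref{eq:C} gives weight $1/\kl(r_j,g^\star_\phi)$ to the $j$th loop and no weight to other cycles. The assumptions are open conditions, so $\phi$ is regular. The islands are the ring, with $C_0=0$, and the loops. The only toll equals $d_{X_j}$ on $X_j$ and vanishes on the ring and the loops.

A tour that meets $v_j$ contains a lap of $X_j$. Applying \eqref{eq:eoq} to each loop, with $d_{X_j}$ in place of $\delta$, gives $K(\phi)\ge2\sum_j\sqrt{d_{X_j}C_j}$. For the converse, run $X_j$ at $\lceil\lambda\sqrt{C_j/(4d_{X_j})}\rceil$ equally spaced times starting at $0$, concatenate simultaneous tours, and let $\lambda\to\infty$.
\end{proof}

Here $C(\phi)$ is the constant of Lai and Robbins \cite{lai} for a bandit with means $g^\star_\phi,r_1,\dots,r_J$. It does not involve the edges that connect the loops to the ring, whereas $K(\phi)$ does. For Bernoulli rewards with the means of Figure~\ref{fig:ring}, we find $C(\phi)\approx1.74$ and $K(\phi)\approx2.77$.

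\section{CONCLUDING REMARKS}

We added a term $K(\phi)\sqrt{\log T}$ to the regret lower bound for deterministic MDPs and showed that one policy attains it on all regular instances. The constant is the value of a joint replenishment problem. On regular instances it is positive exactly when exploration takes place on more than one island. A DMDP can therefore have the same logarithmic constant as a bandit and still force an unbounded amount of additional regret through navigation.

The exact second-order term at irregular instances remains open. Our policy enumerates cycles and plans, and we make no claim about its running time. We also leave open the extensions to rewards that share parameters across edges and to stochastic transitions.

\end{document}
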